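# SMOOTH REALISATIONS AND SEMIALGEBRAIC CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Brockett and Helmke solve linear programs by gradient flows on a manifold which is mapped smoothly onto the constraint set, and Helmke asked for a realisation theory of such maps. We determine which semialgebraic convex bodies in $\mathbb R^n$, $n\ge2$, have a $C^\infty$ parametrisation without spurious second-order critical points. They are exactly those whose normal cones are defined by linear matrix inequalities of bounded size, with violation at most a multiple of the square root of the optimality gap. The manifold can then be taken to be a sphere. If $s$ is the least such size, the minimal dimension lies between $s-n$ and $n(s+2)+1$. We deduce a complete classification in the plane, and show that for rational $p>1$ the unit ball of $\ell_p^n$ has such a parametrisation if and only if $p\ge4/3$.

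## 1. Introduction

The constraints of an optimisation problem can often be removed by writing the feasible set $K$ as the image of a smooth map $\pi\colon M\to K$ on a manifold. To maximise $f$ over $K$ one then follows the gradient flow

$$\dot m=\operatorname{grad}(f\circ\pi)(m). \tag{1.1}$$

Brockett's isospectral approach to linear programming [3] is of this kind. Helmke [6] reduced it to the map

$$\pi(\xi)=\sum_i\xi_i^2v_i,\qquad |\xi|=1, \tag{1.2}$$

onto the polytope with vertices $v_i$. He observed that there is no canonical choice of $M$, and called for a nonlinear realisation theory which would determine its minimal dimension. The Burer–Monteiro factorisation of semidefinite programs [2, 4] is the best known later instance of the method.

Surjectivity alone is no restriction, since every semialgebraic convex body is the image of a sphere under an analytic map [5]. What makes (1.2) useful is that, for linear $f$, the Hessian has a positive eigenvalue at every equilibrium which is not optimal. Levin, Kileel and Boumal [10] isolated the general form of this property under the name "$2\Rightarrow1$". They characterised it for a given map, and constructed maps having it by fibre products, under a regularity hypothesis on the constraints. Their results leave open which sets have such a parametrisation at all.

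We answer this question for semialgebraic convex bodies. The criterion concerns one boundary point at a time. The normal cone must be described by a linear matrix inequality, and a cost vector which violates the inequality by $\lambda$ must miss optimality by at least a multiple of $\lambda^2$. Nothing is required to be uniform along the boundary except the size of the matrices. Necessity is elementary. The main work is to assemble these unrelated pointwise data into one smooth map of a sphere, without creating spurious maxima in between. The size of the matrices also determines the minimal dimension, up to a factor of order $n$.

The criterion is easy to apply. Every body defined by strictly feasible convex polynomial inequalities is realisable, however degenerate its constraints. On the other hand, the unit ball of $\ell_p^n$ with $1<p<4/3$ has no realisation of any dimension, although it is strictly convex with a $C^1$ boundary. The exponent $4/3$ is sharp.

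The result is an existence theorem. The construction uses resolution of singularities, and we claim neither an efficient algorithm nor a rate of convergence.

The paper is organised as follows. Section 2 states the realisation theorem (Theorem 2.1), proves necessity and derives the applications. Section 3 contains the construction. Section 4 collects some further remarks.

## 2. The realisation problem

Throughout, $K\subset\mathbb R^n$, $n\ge2$, is a convex body, that is, a compact convex set with nonempty interior. Smooth means $C^\infty$. For $x\in K$ and $c\in\mathbb R^n$ the optimality gap and the normal cone are

$$\Gamma(x,c)=\max_{y\in K}c\cdot(y-x),\qquad N(x)=\{c\mid\Gamma(x,c)=0\}.$$

Since we maximise, a point is called *second-order critical* for a function if the differential vanishes there and the Hessian is negative semidefinite.

A *realisation* of $K$ is a smooth map $\pi$ of a manifold $M$ without boundary onto $K$ with the following property: whenever $f\colon\mathbb R^n\to\mathbb R$ is smooth and $m$ is second-order critical for $f\circ\pi$, we have $\nabla f(\pi(m))\in N(\pi(m))$. This is the property $2\Rightarrow1$ of [10]. For concave $f$ it says that $\pi(m)$ is a global maximiser.

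Let $q\colon\mathbb R^s\to\mathbb R^n$ be a homogeneous quadratic map, and let $A(c)$ be the symmetric $s\times s$ matrix of the form $c\cdot q$. We call $q$ a *certificate of size $s$* at $x\in\partial K$ if

$$\operatorname{dist}(x+q(z),K)=O(|z|^4)\quad\text{as }z\to0, \tag{2.1}$$

$$A(c)\le0\ \Longrightarrow\ c\in N(x). \tag{2.2}$$

The size can always be increased by adding unused variables.

If (2.1) holds, then it holds for all $z$ with a uniform constant. By duality it says that $\sigma\,c\cdot q(z)\le\Gamma(x,c)+C\sigma^2|c|$ for all $c$, all unit vectors $z$ and all $\sigma\ge0$. Let $\lambda(c)=\max\{0,\lambda_{\max}A(c)\}$. Optimising over $\sigma$, we see that (2.1) is equivalent to

$$\lambda(c)^2\le\text{const}\cdot|c|\,\Gamma(x,c)\quad\text{for all }c. \tag{2.3}$$

In particular a certificate satisfies $N(x)=\{c\mid A(c)\le0\}$.

**THEOREM 2.1.** *For a semialgebraic convex body $K\subset\mathbb R^n$ the following are equivalent.*

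(a) *There is a smooth map $\pi$ of a manifold without boundary, compact or not, onto $K$ such that, for every $c\in\mathbb R^n$, every second-order critical point of $c\cdot\pi$ is a global maximum.*

(b) *There is an integer $s\ge1$ such that every boundary point of $K$ has a certificate of size $s$.*

(c) *$K$ has a realisation $\pi\colon S^d\to K$ by a sphere.*

*If* (a) *holds with a manifold of dimension $d$, then* (b) *holds with $s=d+n$. If* (b) *holds, then* (c) *holds with*

$$d=n(s+2)+1. \tag{2.4}$$

*This realisation can be chosen so that, for every linear $f$ and every Riemannian metric on $S^d$, all solutions of* (1.1) *converge, and almost all converge to a global maximum.*

Clearly (c) implies (a). The implication (b)⇒(c) and the last assertion are proved in Section 3. The remaining implication holds for every convex body, semialgebraic or not.

**PROOF OF (a)⇒(b).** Let $\pi(m)=x\in\partial K$. In a chart centred at $m$ write $\pi(z)=x+Lz+q_0(z)+O(|z|^3)$, with $L$ linear and $q_0$ quadratic. By convexity,

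$$\tfrac12\bigl(\pi(z)+\pi(-z)\bigr)=x+q_0(z)+O(|z|^4)$$

lies in $K$, so $q_0$ satisfies (2.1). Also $\operatorname{dist}(x+\xi,K)=O(|\xi|^2)$ for $\xi\in\operatorname{im}L$. Since $x\in\partial K$, the rank of $L$ is less than $n$. Hence $\operatorname{im}L$ is generated as a cone by $n$ vectors $\xi_1,\dots,\xi_n$. Put

$$q(z,\zeta)=q_0(z)+\sum_k\zeta_k^2\xi_k .$$

The point $x+q$ is the midpoint of $x+2q_0(z)$ and $x+2\sum\zeta_k^2\xi_k$, so (2.1) holds. If $c\cdot q\le0$, then $c$ annihilates $\operatorname{im}L$ and $c\cdot q_0\le0$. Thus $m$ is second-order critical for $c\cdot\pi$, and (a) gives $c\in N(x)$. ∎

The exponent $4/3$ arises from the following two tests.

**PROPOSITION 2.2.** *Let $K$ be a convex body, $x\in\partial K$ and $\nu\in N(x)$ a unit vector.*

(a) *Suppose that $x$ has a certificate, and that $e\in\mathbb R^n$ satisfies $\Gamma(x,\nu+\varepsilon e)>0$ for all $\varepsilon>0$. Then $\Gamma(x,\nu+\varepsilon e)\ge\kappa\varepsilon^4$ for some $\kappa>0$ and all small $\varepsilon>0$.*

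(b) *Suppose that for some $C$ the body $K$ contains all points near $x$ of the form $x+v-\eta\nu$ with $v\perp\nu$ and $\eta\ge C|v|^{4/3}$. Then $x$ has a certificate of size $n$.*

**PROOF.** (a) Put $A=A(\nu)\le0$ and $B=A(e)$. By (2.3) it suffices to bound the largest eigenvalue of $A+\varepsilon B$ below by a positive multiple of $\varepsilon^2$. This is clear if the form $B$ takes a positive value on $\ker A$.

Otherwise $E=\{z\in\ker A\mid z\cdot Bz=0\}$ is a subspace. Suppose that $BE=0$. Since $B$ is negative definite on $E^\perp\cap\ker A$, we would have $A+\varepsilon B\le0$ for small $\varepsilon>0$, contrary to (2.2). So there is $z\in E$ with $Bz\ne0$. At $z+\varepsilon\theta Bz$ the form $A+\varepsilon B$ has the value

$$\varepsilon^2\bigl(2\theta|Bz|^2+\theta^2\,Bz\cdot ABz\bigr)+O(\varepsilon^3),$$

and the bracket is positive for small $\theta>0$.

(b) Let $q(u,v)=uv-u^2\nu$ for $u\in\mathbb R$ and $v\perp\nu$. Young's inequality gives $C|uv|^{4/3}\le u^2+C'|v|^4$. Hence $x+q-C'|v|^4\nu\in K$ for small $(u,v)$, which is (2.1). If $c\cdot q\le0$, then $c$ annihilates $\nu^\perp$ and $c\cdot\nu\ge0$, which gives (2.2). ∎

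**COROLLARY 2.3.** *Let $n\ge2$. If $1<p<4/3$, the unit ball of $\ell_p^n$ does not satisfy condition* (a) *of Theorem 2.1, and so has no realisation. If $p\ge4/3$ is rational, it has a realisation by the sphere of dimension $(n+1)^2$.*

**PROOF.** Take $x=\nu=e_1$ and $e=e_2$, and put $p^*=p/(p-1)$. The gap is $(1+\varepsilon^{p^*})^{1/p^*}-1$, so a certificate requires $p^*\le4$. For rational $p\ge4/3$ the ball is semialgebraic and its boundary is of class $C^{1,1/3}$. Thus Proposition 2.2(b) applies at every boundary point. ∎

For a semialgebraic convex body in the plane, two boundary arcs leave each boundary point $x$. At distance $\sigma$ from $x$, such an arc deviates from its half-tangent by an amount comparable to $\sigma^\alpha$. We call $\alpha\in(1,\infty]$ its *order*, with $\alpha=\infty$ for a segment.

**COROLLARY 2.4.** *A semialgebraic convex body in $\mathbb R^2$ has a realisation if and only if both arcs have order at least $2$ at every corner, and order at least $4/3$ at every other boundary point. It then has a realisation by $S^9$.*

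**PROOF.** Suppose that $x$ is not a corner. Tilting the normal by $\varepsilon$ towards an arc of finite order $\alpha$ produces a gap comparable to $\varepsilon^{\alpha/(\alpha-1)}$. By Proposition 2.2, a certificate exists exactly when both orders are at least $4/3$, and it can then be taken of size $2$.

At a corner let $\xi_1,\xi_2$ span the half-tangents. If both orders are at least $2$, then $z_1^2\xi_1+z_2^2\xi_2$ is a certificate. Conversely, by (2.1) any certificate has the form $a(z)\xi_1+b(z)\xi_2$ with positive semidefinite forms $a,b$. By (2.2) no inequality $a\le Cb$ holds, so there is $z$ with $b(z)=0<a(z)$. Now (2.1) gives $\operatorname{dist}(x+\sigma\xi_1,K)=O(\sigma^2)$ for $\sigma\ge0$, so the first arc has order at least $2$. The second arc is treated in the same way. ∎

For example, $\{|x_1|+|x_1|^{3/2}\le x_2\le1\}$ has no realisation, although all its normal cones are polyhedral.

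**COROLLARY 2.5.** *Let $K\subset\mathbb R^n$ be a convex body.*

(a) *Suppose that $K=\{f_1\le0,\dots,f_r\le0\}$, where the $f_i$ are convex polynomials which are simultaneously negative at some point. Then $K$ has a realisation.*

(b) *Suppose that $K=\{x\mid F(x)\ge0\}$, where $F$ is an affine family of symmetric matrices containing a positive definite one. Then $K$ has a realisation if and only if its normal cones have the form $\{c\mid A(c)\le0\}$, with $A$ linear in $c$ and of bounded size.*

(c) *If $K$ is semialgebraic and $\varepsilon>0$, then $\{x\mid\operatorname{dist}(x,K)\le\varepsilon\}$ has a realisation by the sphere of dimension $(n+1)^2$.*

**PROOF.** (a) The cone $T=\{\xi\mid\nabla f_i(x)\cdot\xi\le0\text{ whenever }f_i(x)=0\}$ contains $K-x$. It has generators $\xi_k$ whose number is bounded in terms of $r$ and $n$. For small $\xi\in T$ the constraints are violated at $x+\xi$ by $O(|\xi|^2)$. A step of that size towards the strictly feasible point restores them. Thus $\sum z_k^2\xi_k$ is a certificate.

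(b) We must show that (2.1) follows from $N(x)=\{c\mid c\cdot q\le0\}$. By polarity, $\xi=q(z)$ lies in the closed cone generated by $K-x$. So $F(x+\xi)$ is positive semidefinite as a form on $\ker F(x)$. Taking a Schur complement gives $F(x+\xi)\ge-C|\xi|^2I$ for small $\xi$, and we conclude as in (a).

(c) Each boundary point lies on an inscribed ball, so Proposition 2.2(b) applies. ∎

## 3. Construction of the realisation

Assume condition (b) of Theorem 2.1. The realisation will have the form

$$\pi=\frac{x+V(x,z)}{1+\beta|z|^4},\qquad |z|^2\le g(x).$$

Here $x$ runs through a smooth compactification of the interior of $K$, and $g$ vanishes on its boundary. The field $V$ is quadratic in $z$ and contains a certificate at each boundary point.

The difficulty is that a certificate at $x$ need not be feasible at nearby points, and must be corrected inwards. The correction need not be Lipschitz, so its gradient could produce spurious maxima. We choose a correction whose derivative is bounded *from one side* along the directions that matter.

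Translate $K$ so that $0\in\Omega=\operatorname{int}K$, and let $K^\circ$ be the polar body. For $x\in K$ put

$$\delta(x)=\min_{c\in K^\circ}(1-c\cdot x),\qquad
\mathcal A(x)=\{\xi\mid c\cdot\xi\le\sqrt{1-c\cdot x}\ \text{ for all }c\in K^\circ\}. \tag{3.1}$$

The function $\delta\le1$ is concave, semialgebraic and comparable to $\operatorname{dist}(x,\partial K)$. The sets $\mathcal A(x)$ are convex, contain $0$, and are uniformly bounded. They satisfy $K-x\subset C\mathcal A(x)$. Here and below, $C$ denotes constants independent of $x$, of $z$, and of the parameters $\theta,\beta,t_1$ introduced later.

Recall that a Nash function is a smooth semialgebraic function. Besides semialgebraic selection, stratification and tubular neighbourhoods [1], we use two facts about a bounded open semialgebraic set $U\subset\mathbb R^n$.

- *Łojasiewicz inequality* [1, §2.6]. A continuous semialgebraic function on $U$ is $O(\operatorname{dist}(\cdot,\partial U)^{-N})$ for some $N$.
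- *Nash approximation* [12]. Let $f$ and $\epsilon>0$ be continuous semialgebraic functions on $U$. There is a Nash function $\tilde f$ with $|\tilde f-f|<\epsilon$. If $f$ is $C^1$, one can also achieve $|\nabla\tilde f-\nabla f|<\epsilon$.

In particular there is a Nash function $\psi_U$ on $U$ lying between $\frac12\operatorname{dist}(\cdot,\partial U)$ and $\operatorname{dist}(\cdot,\partial U)$.

**LEMMA 3.1.** *Let $f$ be continuous, convex and semialgebraic on $K$, and let $\epsilon>0$ be continuous and semialgebraic on $\Omega$. There is a Nash function $\tilde f$ on $\Omega$ such that $|\tilde f-f|<\epsilon$, and such that for each $x\in\Omega$ there is $y\in\Omega$ with*

$$|y-x|<\epsilon(x),\qquad\operatorname{dist}\bigl(\nabla\tilde f(x),\partial f(y)\bigr)<\epsilon(x).$$

**PROOF.** The Moreau envelope $\Phi(x,r)=\min_{y\in K}\{f(y)+|x-y|^2/(2r)\}$ is semialgebraic, and is $C^1$ for $r>0$. If $y$ is the minimiser and $p=(x-y)/r$, then

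$$p\in\partial f(y),\qquad\nabla_x\Phi=p,\qquad\partial_r\Phi=-|p|^2/2 .$$

Subgradients of $f$ at $x\in\Omega$ are $O(1/\delta(x))$. By monotonicity of $\partial f$, so is $p$. Hence $|y-x|=O(r/\delta)$ and $|\Phi-f|=O(r/\delta^2)$.

Put $r(x)=a\psi_\Omega(x)^k$. The gradient of $\Phi(x,r(x))$ differs from $p$ by $O(|\nabla r|/\delta^2)$. By the Łojasiewicz inequality, all three errors are less than $\epsilon/2$ if $k$ is large and $a>0$ is small. Now apply Nash approximation. ∎

Fix $v_0,\dots,v_n\in\frac12K$ and $\rho>0$ such that $\max_kc\cdot v_k\ge\rho|c|$ for all $c$. We write $z=(z_0,\dots,z_{n-1},\zeta_0,\dots,\zeta_n)$, with $z_j\in\mathbb R^s$ and $\zeta_k\in\mathbb R$.

**LEMMA 3.2.** *There are a Nash function $t$ on $\Omega$ and a field*

$$V(x,z)=\sum_{j=0}^{n-1}V_j(x,z_j)+\sum_{k=0}^n\zeta_k^2(v_k-x) \tag{3.2}$$

*with the following properties. The field is quadratic in $z$, and its coefficients are continuous on $K$ and Nash on $\Omega$. Moreover:*

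(i) *If $x\in\partial K$ and $c\cdot V(x,z)\le0$ for all $z$, then $c\in N(x)$.*

(ii) *$V(x,z)\in C|z|^2\mathcal A(x)$.*

(iii) *For $x\in\Omega$ and $\xi\in\mathbb R^n$,*

$$D_xV(x,z)\,\xi=-|z|^2(\eta\cdot\xi)\,x+O(|z|^2|\xi|),$$

*where the vector $\eta=\eta(x,z)$ satisfies $|\eta|\le C/\sqrt t$, and $\eta\cdot\xi\le C$ for all $\xi\in\mathcal A(x)$.*

(iv) *$\delta/4\le t\le3\delta/4$, and for $x\in\Omega$, $\xi\in\mathcal A(x)$ and $v\in\frac12K$,*

$$\nabla t\cdot\xi\ge-C\sqrt t,\qquad\nabla t\cdot(v-x)\ge\tfrac14-Ct .$$

**PROOF.** *Extension of the certificates.* By (2.3), a small positive multiple of a certificate at $x$ satisfies $q(z)\in\mathcal A(x)$ for $|z|=1$. Call such a certificate normalised. This is a semialgebraic condition on $(x,q)$, so we can select normalised certificates $q_x$ of size $s$ depending semialgebraically on $x\in\partial K$.

Stratify $\partial K$ so that $q_x$ is Nash on each stratum. The union $S_j$ of the strata of dimension $j$ is a Nash submanifold, $0\le j<n$. Choose a bounded Nash tubular neighbourhood $U_j$ of $S_j$, with retraction $r_j$, and put

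$$q_j(x,\cdot)=a\,\psi_{U_j}(x)^k\,q_{r_j(x)}\ \text{ on }U_j,\qquad q_j=0\ \text{ elsewhere}.$$

For large $k$ the Łojasiewicz inequality shows that $q_j$ is $C^2$ in $x\in\mathbb R^n$. For small $a>0$ it is a normalised certificate at each point of $S_j$.

*The correction.* Define on $K$

$$\gamma_j^0(x)=\max\Bigl\{0,\ \max_{c\in K^\circ,\ |z|=1}\bigl(c\cdot q_j(x,z)-\sqrt{1-c\cdot x}\bigr)\Bigr\}. \tag{3.3}$$

This function is continuous and semialgebraic, and vanishes on $S_j$. Since $-\sqrt{1-c\cdot x}$ is convex and $q_j$ is $C^2$, the function $\gamma_j^0+L|x|^2$ is convex for large $L$.

Apply Lemma 3.1 to it with $\epsilon=\epsilon_0\delta$. Here $\epsilon_0\le\frac14$ is so small that $|y-x|\le\epsilon(x)$ implies $|c\cdot(y-x)|\le\delta(x)/4$ for all $c\in K^\circ$. Subtracting $L|x|^2$ again, we get a Nash function $\gamma_j$ with $|\gamma_j-\gamma_j^0|\le\delta$.

The subdifferential of a maximum is the convex hull of the active gradients. Hence, up to a bounded error, $\nabla\gamma_j(x)$ is a convex combination of vectors

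$$\frac{c}{2\sqrt{1-c\cdot y}},\quad c\in K^\circ,\qquad\text{where }\ 1-c\cdot y\ge\tfrac34(1-c\cdot x)\ge\tfrac34\delta(x).$$

By (3.1) it follows that

$$|\nabla\gamma_j|\le C/\sqrt\delta,\qquad\nabla\gamma_j\cdot\xi\le C\quad\text{for }\xi\in\mathcal A(x). \tag{3.4}$$

Approximate the coefficients of $q_j$ on $\Omega$ by Nash functions, to within $\delta$ in value and gradient, and call the result $\tilde q_j$. Put

$$V_j(x,z_j)=\tilde q_j(x,z_j)-\gamma_j(x)\,|z_j|^2x .$$

This extends continuously to $K$ and equals $q_j$ on $S_j$, which proves (i). For $|z_j|=1$, $c\in K^\circ$ and $\Delta=1-c\cdot x\ge\delta$ we have

$$c\cdot V_j\le\gamma_j^0+\sqrt\Delta+C\delta-\gamma_j(1-\Delta)\le\sqrt\Delta+C\Delta\le C\sqrt\Delta .$$

Together with $K-x\subset C\mathcal A(x)$ this proves (ii). Property (iii) follows from (3.4) and the first part of (iv), with $|z|^2\eta=\sum_j|z_j|^2\nabla\gamma_j$.

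*The function $t$.* Let $-t$ be obtained from Lemma 3.1 with $f=-\delta/2$ and the same $\epsilon$. Then $|t-\delta/2|\le\delta/4$. Also $\nabla t(x)=-c/2+O(\delta)$ for some $c\in K^\circ$ with $1-c\cdot y=\delta(y)$, and therefore with $1-c\cdot x\le\frac32\delta(x)$. Since $c\cdot\xi\le\sqrt{1-c\cdot x}$ and $c\cdot v\le\frac12$, this gives (iv). ∎

Next we compactify $\Omega$ so that $V$ becomes smooth up to the boundary. The first half of the argument is the usual compactification of a Nash manifold; see Shiota [13]. The second half removes the corners while keeping a function of $t$ as the boundary coordinate. *Definable* refers to the real field with exponentiation, which is o-minimal [14].

**LEMMA 3.3.** *Let $F\colon\Omega\to\mathbb R^k$ be a bounded Nash map and let $\ell=1/\log(1/t)$. There is a compact smooth manifold $Y$ with boundary, whose interior is $\Omega$, such that $F$ and $\ell$ extend smoothly to $Y$ and $\partial Y=\{\ell=0\}$. At each point of $\partial Y$ there is a tangent vector $v$ with*

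$$d\ell(v)=1,\qquad dF(v)=0. \tag{3.5}$$

*In suitable charts, $F$ and $\ell$ are definable.*

**PROOF.** *A manifold with corners.* By the Artin–Mazur theorem [1, §8.4], $\Omega$ is Nash diffeomorphic to an open subset of a nonsingular irreducible real algebraic set on which $x$, $F$, $t$ and $1/t$ are polynomial. This subset is also closed, because $1/t$ is proper on $\Omega$.

By Hironaka's theorem [7], the smooth locus of this variety has a smooth projective completion $X$ over $\mathbb R$ with two properties. Its complement in $X$ is a simple normal crossings divisor $D=\bigcup D_i$, and $t$ and the coordinates of $F$ extend to morphisms $X\to\mathbb P^1$. Since $F$ and $t$ are bounded on $\Omega$, they are finite and smooth near its closure in $X(\mathbb R)$. Since $t$ is a unit on $X\setminus D$, its divisor is supported on $D$.

Locally, $\Omega$ is a union of orthants of $X(\mathbb R)\setminus D$. Separating these gives a compact Nash manifold $Z$ with corners, whose interior is $\Omega$. Let $D_1,\dots,D_r$ be the components which meet the closure of $\Omega$. Let $h_i$ be the square root of the sum of squares of a system of regular functions on $X(\mathbb R)$ generating the ideal of $D_i$. On $Z$, the function $h_i$ is a smooth defining function for the part of the boundary lying over $D_i$.

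The function $t$ is a positive smooth multiple of $\prod h_i^{a_i}$, and the integers $a_i$ are positive because $t\to0$ at the boundary. Absorbing the multiple into $h_1$, we may assume that

$$t=h_1^{a_1}\cdots h_r^{a_r}. \tag{3.6}$$

*A model for the corners.* On $\mathbb R^r$, with coordinates $(u,\ell)=(u_2,\dots,u_r,\ell)$, put $T_r=e^{-1/\ell}$ for $\ell>0$ and $T_r=0$ otherwise. For $k=r,\dots,2$ define $T_{k-1},E_k\ge0$ by

$$T_{k-1}E_k=T_k,\qquad T_{k-1}-E_k=\varphi_k:=u_k\bigl(e^{-1/u_k^2}+T_k\bigr). \tag{3.7}$$

Put $E_1=T_1$, so that $E_1\cdots E_r=T_r$. The map $(u_k,T_k)\mapsto(T_{k-1},E_k)$ is a diffeomorphism of $\mathbb R\times(0,\infty)$ onto $(0,\infty)^2$. Hence $E=(E_1,\dots,E_r)$ maps $\{\ell>0\}$ diffeomorphically onto $\{E_i>0,\ \prod E_i<1\}$.

To see that $E$ is smooth at $\ell=0$, consider the class $\mathcal F$ of continuous functions $f\ge0$ which are smooth where positive, and whose partial derivatives are all $O(f^{1-\epsilon})$, for every $\epsilon>0$, on bounded subsets of $\{f>0\}$. Equivalently, the derivatives of $\log f$ of positive order are all $O(f^{-\epsilon})$. This class is closed under sums and positive powers. If $f\in\mathcal F$, all positive powers of $f$ are locally Lipschitz. So $f$ and its derivatives vanish to infinite order on $\{f=0\}$, and $f$ is smooth.

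We have $T_r\in\mathcal F$. Suppose that $T_k\in\mathcal F$, and put

$$B=e^{-1/u_k^2}+T_k\in\mathcal F,\qquad R=\sqrt{\varphi_k^2+4T_k}.$$

Locally $B^{1+\epsilon}=O(R)$ for every $\epsilon>0$. So the derivatives of $\varphi_k=u_kB$ are $O(R^{1-\epsilon})$, and therefore $R\in\mathcal F$.

Now $T_{k-1}$ and $E_k$ are $(R\pm\varphi_k)/2$. At any point, the larger of the two, $P$, is at least $R/2$, so its derivatives there are $O(P^{1-\epsilon})$. The smaller one, $Q$, satisfies $\log Q=\log T_k-\log P$ where it is positive. As $T_k\ge Q^2$ and $P\ge Q$, the derivatives of $\log Q$ are $O(Q^{-\epsilon})$. Thus $T_{k-1},E_k\in\mathcal F$. By induction, every $E_i^{1/a_i}$ is smooth and has zero differential wherever it vanishes.

We claim that, at a point with $\ell=0$, the differentials of the nonzero functions among $T_{k-1},E_k,\dots,E_r$ are independent combinations of $du_k,\dots,du_r$. This follows by descending induction on $k$. If $T_k>0$, we use the diffeomorphism above. If $T_k=0$, then $dT_k=0$ and at most one of $T_{k-1},E_k$ is nonzero. In that event $u_k\neq0$, and its differential is $\pm d\varphi_k$, a nonzero multiple of $du_k$.

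*The manifold $Y$.* Put

$$Y=\{(w,u,\ell)\in Z\times\mathbb R^{r-1}\times[0,\infty)\mid h_i(w)=E_i(u,\ell)^{1/a_i},\ i=1,\dots,r\}. \tag{3.8}$$

By (3.6), $t=T_r$ on $Y$. So $\{\ell>0\}\cap Y$ is the graph of a smooth map on $\Omega$, and there $\ell=1/\log(1/t)$. Since $t\le\frac34$ and the $h_i$ are bounded, (3.7) shows that $Y$ is compact.

Consider a point of $Y$ with $\ell=0$. The equations in (3.8) with $h_i=0$ have the independent differentials $dh_i$. The other equations have independent $du$-components, by the claim. None involves $d\ell$. Extend a chart of $Z$ across its faces. Nearby solutions still lie in $Z$, because the equations force $h_i\ge0$. By the implicit function theorem, $Y$ is a manifold with boundary $\{\ell=0\}$, and $\partial/\partial\ell$ is tangent to $Y$ at boundary points. This vector satisfies (3.5). All the equations are definable. ∎

Apply Lemma 3.3 with $F$ consisting of $x$ and the coefficients of $V$. We obtain a smooth surjection $x\colon Y\to K$ which maps $\partial Y$ into $\partial K$.

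We shall choose a small $\theta>0$, then a large $\beta$, and then a small $t_1>0$. Put

$$G_0(t)=\theta\sqrt t+\frac{\theta\sqrt{t_1}}{\log(1/t)},\qquad G=(1-\chi)\,G_0+\chi\,G_0(2t_1).$$

Here $\chi$ is a definable smooth nondecreasing function, equal to $0$ for $t\le t_1$ and to $1$ for $t\ge2t_1$. For small $t_1$ we have $G'\ge0$, $0<G\le3\theta\sqrt{t_1}$, and

$$G'(t)\ne0\ \Longrightarrow\ t\le2t_1\ \text{ and }\ G(t)\ge\theta\sqrt t, \tag{3.9}$$

$$G(t)/\sqrt t\le3\theta\,\bigl(1+G'(t)\bigr). \tag{3.10}$$

Indeed, (3.10) is clear for $t\ge t_1$. For $t\le t_1$ it follows from $G_0/\sqrt t\le\theta+\sqrt t\,\log(1/t)\,G_0'$.

Let $g=G(t)$. Near $\partial Y$ we have $g=\theta e^{-1/(2\ell)}+\theta\sqrt{t_1}\,\ell$, so $g$ is a smooth defining function for $\partial Y$. Therefore

$$M=\{(y,z,\omega)\in Y\times\mathbb R^{ns+n+1}\times\mathbb R\ \mid\ |z|^2+\omega^2=g(y)\} \tag{3.11}$$

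is a compact manifold without boundary, of the dimension given in (2.4). On it we define the smooth map

$$\pi(y,z,\omega)=\frac{x+V(x,z)}{1+\beta|z|^4},\qquad x=x(y). \tag{3.12}$$

**PROPOSITION 3.4.** *For suitable $\theta$, $\beta$ and $t_1$, the map* (3.12) *is a realisation of $K$.*

**PROOF.** Write $\tau=|z|^2$. For $c\in K^\circ$ and $\Delta=1-c\cdot x$, Lemma 3.2(ii) gives

$$c\cdot(x+V)\le1-\Delta+C\tau\sqrt\Delta\le1+C^2\tau^2/4 .$$

Hence $\pi(M)\subset K$ for large $\beta$. The points with $z=0$ already cover $K$.

Now let $m=(y,z,\omega)$ be second-order critical for $f\circ\pi$, and put $c=\nabla f(\pi(m))$.

*Boundary points.* Let $y\in\partial Y$. Then $z=0$, $\omega=0$ and $\pi(m)=x\in\partial K$. By (3.5) there is a smooth curve $y(\sigma)$, $\sigma\ge0$, starting at $y$, with $g(y(\sigma))=\sigma$ and $x(y(\sigma))=x+O(\sigma^2)$. For a unit vector $\hat z$ the curve $(y(\sigma^2),\sigma\hat z,0)$ lies in $M$, and along it

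$$\pi=x+\sigma^2V(x,\hat z)+O(\sigma^4).$$

So $c\cdot V(x,\hat z)\le0$ for all $\hat z$, and Lemma 3.2(i) gives $c\in N(x)$.

*Interior points.* Let $y=x\in\Omega$. We show that $c=0$. Suppose not, and scale $f$ so that $|c|=1$. Let $\mu/(1+\beta\tau^2)$ be the Lagrange multiplier of the constraint $\tau+\omega^2-g=0$, and put $P=c\cdot\pi(m)$.

The map $\pi$ does not depend on $\omega$, and depends on $\zeta_k$ only through $\zeta_k^2$. For each of these coordinates we use the first-order condition if it is nonzero. If it is zero, its direction is tangent to $M$ and we use the second-order condition. This yields

$$\mu\ge0,\qquad\mu=0\ \text{ unless }\ \tau=G(t), \tag{3.13}$$

$$c\cdot(v_k-x)-2\beta\tau P\le\mu,\qquad k=0,\dots,n. \tag{3.14}$$

Stationarity in $x$ reads $c\cdot(\xi+D_xV\xi)+\mu G'\,\nabla t\cdot\xi=0$ for all $\xi$. If $\tau=0$, then $\mu=0$ and this gives $c=0$. So $\tau>0$. By Lemma 3.2(iii),

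$$c\cdot\xi+\mu G'\,\nabla t\cdot\xi\le\tau\,(c\cdot x)(\eta\cdot\xi)+C\tau|\xi|. \tag{3.15}$$

Put $w=V(x,z)/\tau\in C\mathcal A(x)$. Stationarity under scaling of $z$ gives

$$c\cdot w=\mu+2\beta\tau P. \tag{3.16}$$

Since $t_1$ is chosen last and $\tau\le3\theta\sqrt{t_1}$, we may make $\tau/\theta$, $\beta\tau$ and $|P-c\cdot x|$ as small as we wish. By Lemma 3.2(iv) we may also assume that

$$\nabla t\cdot(v-x)\ge\tfrac18\qquad\text{for }v\in\tfrac12K\text{ and }t\le2t_1. \tag{3.17}$$

*Case 1: $c\cdot x<\rho/4$.* Choose $k$ with $c\cdot v_k\ge\rho$, and put $\xi=v_k-x$. Then $c\cdot\xi\ge3\rho/4$, so (3.14) gives $\mu\ge\rho/2$. Insert $\xi$ in (3.15). Using (3.9) and (3.17) on the left, and $|\eta|\le C/\sqrt t$ and (3.10) on the right, we get

$$\frac{3\rho}4+\frac{\rho}{16}\,G'\le\frac{CG}{\sqrt t}\le3C\theta\,(1+G').$$

This is impossible once $\theta$ has been fixed sufficiently small.

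*Case 2: $c\cdot x\ge\rho/4$.* Then $P\ge\rho/8$. Put $\xi=w-\kappa x$, where $\kappa=C_1\tau/\theta\le1$ and $C_1$ is a constant. If $\mu G'\ne0$, then (3.13) and (3.9) give $\tau\ge\theta\sqrt t$ and $t\le2t_1$. By Lemma 3.2(iv) and (3.17) with $v=0$,

$$\nabla t\cdot\xi\ge-C\sqrt t+\kappa/8\ge0$$

for a suitable $C_1$. So the second term in (3.15) is nonnegative in any event.

Both $w$ and $-x$ lie in $C\mathcal A(x)$. Hence the one-sided bound in Lemma 3.2(iii) gives $\eta\cdot\xi\le C$. As $c\cdot x>0$, inequality (3.15) yields $c\cdot\xi\le C\tau$, and therefore $c\cdot w\le C\tau/\theta$. But (3.16) gives $c\cdot w\ge\beta\rho\tau/4$. This is impossible if $\beta>4C/(\rho\theta)$. ∎

**END OF THE PROOF OF THEOREM 2.1.** The manifold $M$ bounds the compact manifold $\{|z|^2+\omega^2\le g\}$. The latter has dimension at least $8$. It is contractible, since its interior is a bundle of open balls over $\Omega$. Removing from $M$ the submanifold $\partial Y$, of codimension greater than $2$, leaves $\Omega\times S^{ns+n+1}$. So $M$ is simply connected. A compact contractible smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a ball [11, §9]. Hence $M$ is diffeomorphic to the standard sphere, and (c) holds.

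For linear $f$, the function $f\circ\pi$ is definable in suitable charts. It therefore satisfies Kurdyka's gradient inequality [8], which on a compact manifold does not depend on the metric. So every solution of (1.1) has finite length and converges to a critical point.

If a critical point is not a global maximum, its Hessian has a positive eigenvalue by Proposition 3.4. Solutions which stay near it then lie on a local centre-stable manifold of positive codimension. Countably many such manifolds, together with their preimages under the time-$k$ maps, $k\in\mathbb N$, contain all initial points with a non-optimal limit; compare [9]. These points form a null set. ∎

## 4. Further remarks and conclusions

(i) Let $d(K)$ be the least dimension of a realisation of a semialgebraic convex body $K$, and let $s(K)$ be the least $s$ in Theorem 2.1(b). The two are finite together, and

$$\max\{n,\ s(K)-n\}\le d(K)\le n\,(s(K)+2)+1 .$$

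This answers Helmke's question on the minimal dimension up to a factor of order $n$, for the notion of realisation used here. The factor arises because we use a separate block of variables for each dimension of boundary strata. We do not know whether it is necessary.

(ii) By Theorem 2.1, the existence of a realisation is unaffected by several choices in its definition. It makes no difference whether one tests linear objectives or all smooth ones. Nor does it matter whether $M$ is an arbitrary manifold or a sphere. The proof of (a)⇒(b) uses only one germ of class $C^4$ over each boundary point. So the negative results of Section 2 also hold for $C^4$ maps, and a $C^4$ parametrisation with property (a) can always be replaced by a $C^\infty$ one.

(iii) The map (3.12) contains flat functions and has degenerate maxima. The exponential convergence found in [6] is therefore not asserted here. It remains open whether condition (b) also yields a real algebraic realisation, as (1.2) does for polytopes.

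(iv) Semialgebraicity enters only in Section 3. For a general convex body the existence of certificates of bounded size is still necessary, but we have not shown it to be sufficient.
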